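# Constant Regret in Games with Curved Strategy Sets from Two Best Responses per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops learning rules for general-sum games in which a player can access its strategy set only by computing best responses, that is, by linear optimization. With stronger oracles, self-play is known to give logarithmic regret, and even constant regret in finite games. With best responses, the known rules need polynomially many calls per round for $O(\log T)$ regret, or $O(\log T)$ calls per round for $O(T^{1/4})$ regret on polytopes. We show that two calls per round give every player *constant* regret in any smooth concave game with strongly convex strategy sets. The bound is dimension-free and holds in any norm. The rule is deterministic, needs no knowledge of the horizon, curvature, smoothness or number of players, and has $O(\sqrt T)$ regret against arbitrary opponents. For general convex sets and $m\le T$ calls per round, we show that the optimal dimension-free regret of deterministic self-play is $\Theta(\sqrt{T/m})$.

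## 1 Introduction

Our subject is the computational cost of fast learning in games. In each round $t$, every player chooses a point $x_t$ in its own convex strategy set $K$. It then observes the gradient $g_t$ of its own utility at the joint choice. Its regret is $\max_{u\in K}\sum_{t\le T}\langle g_t,u-x_t\rangle$. If all regrets are at most $R$, the empirical distribution of play is an $(R/T)$-approximate coarse correlated equilibrium (CCE).

Against an adversary, regret of order $\sqrt T$ is unavoidable. Players who all follow a suitable rule can do much better, because their gradients change slowly. The individual regret in such self-play was reduced to $O(T^{1/4})$ [SALS15], then to polylogarithmic [DFG21, FAL+22], and recently to a constant for finite games [LFO26, ALM26, SP26, HL26]. These rules typically solve a regularized optimization problem over $K$ in every round.

A more basic operation is the *best response*, or Linear Optimization Oracle (LOO), which maximizes a linear function over $K$. Chakrabarti, Farina and Kroer [CFK24] ask which rates of convergence to equilibrium are possible when this is all that players can compute. We answer this question for strongly convex sets and, for deterministic rules in high dimension, for general convex sets.

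**Contributions.** Our main algorithm makes two LOO calls per round and has constant regret in self-play on strongly convex sets (Theorem 6). An $\varepsilon$-CCE is therefore reached with $O(1/\varepsilon)$ best responses per player. To our knowledge, no earlier bound for general-sum games on such sets has both regret and calls per round independent of $T$.

Our starting point is the key idea of Mhammedi [Mha22]. On a curved set, the best response to the cumulative gradient is unstable only when that gradient is small, and scaling the response towards the origin repairs this. We use the room that scaling leaves inside $K$ to play a best response to the *last* gradient. The payoff earned in this way finances further scaling, which slows the player down enough for its squared steps to be summable.

Our second contribution shows that curvature is needed. On general convex sets, $m$ calls per round give regret $O(\sqrt{T/m})$, by a reduction to the curved case (Theorem 8). In high dimension no deterministic rule does better (Theorem 9).

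**Related Works.** For general convex games, [FAL+22] obtain $O(\log T)$ regret, with a factor of the dimension $d$. Their LOO implementation makes $\mathrm{poly}(T)$ calls per round. On polytopes, [CFK24] obtain $O(T^{1/4})$ with $O(\log T)$ calls per round. For zero-sum games, [SN20] reach the rate $1/T$ with $O(T)$ calls per round. The constant-regret results cited above are stated for finite games. Simulating each projection from scratch is expensive even on a strongly convex set, since $N$ calls give objective error of order $N^{-4}$ in the worst case [Pok26, GL26].

| Strategy sets | LOO calls per round | Individual regret | Reference |
|---|---|---|---|
| General | $1$ | $O(T^{3/4})$ | [HK12] |
| General | $\mathrm{poly}(T)$ | $O(d\log T)$ | [FAL+22] |
| General | $m\le T$ | $\Theta(\sqrt{T/m})$ | **Theorems 8, 9** |
| Polytopes | $O(\log T)$ | $O(T^{1/4})$ | [CFK24] |
| Strongly convex | $2$ | $\widetilde O(\sqrt T)$ | [Mha22] |
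| Strongly convex | $2$ | $O(1)$ | **Theorem 6** |

*Table 1: Regret in general-sum self-play. The bounds of [HK12] and [Mha22] are adversarial guarantees.*

Several of our ingredients are known.

- [Mha22] learns the scale of the leader with a one-dimensional parameter-free algorithm. We use the closed-form scale that comes from regularizing with the squared gauge [ALLW18]. See also [HLGS17] for the ball.
- Curvature makes hints profitable [DFHJ17]. The device of adding $(1-\|y\|^2)/2$ times a hint to an iterate $y$ is from [BCKP20].
- Optimistic prediction is from [CYL+12, RS13], and its adaptive tuning in games is from [HAM21].
- Bounding regret through the sum of squared steps follows [SALS15, FAL+22].

Pairing the squared gauge with cautious optimism [SPF25] is a plausible route to $O(\log T)$ regret with few calls. The new ingredient here is the movement bound in Theorem 5, which holds for every gradient sequence and does not involve the horizon.

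**Outline.** §2 fixes the setting and §3 describes two maps built from the oracle. §4 combines them into the main algorithm. §5 treats general convex sets, and §6 lists what remains open. The appendix contains the proofs.

## 2 Notation and Definitions

Each player has a compact convex set $K\subset\mathbb R^d$ and a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We write $\mathbb B(r)$ for the ball of radius $r$ about the origin, and normalize so that $0\in K\subseteq\mathbb B(1)$. The oracle returns $v(g)\in\arg\max_{u\in K}\langle g,u\rangle$, with $v(0)=0$. One call also gives the support function $\sigma(g)=\langle g,v(g)\rangle$.

For plays $(x_t)$ and gradients $(g_t)$, with $g_0=0$, define the regret, variation and movement by

$$
\mathrm{Reg}_T=\max_{u\in K}\sum_{t=1}^T\langle g_t,u-x_t\rangle,\qquad
V_T=\sum_{t=1}^T\|g_t-g_{t-1}\|_*^2,\qquad
P_T=\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .
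$$

**Definition 1.** An $n$-player game is *$L$-smooth* if each utility is concave in its owner's strategy, and its gradient $F_i$ in that strategy satisfies

$$
\|F_i(x)\|_*\le1,\qquad \|F_i(x)-F_i(x')\|_*^2\le L^2\sum_{j=1}^n\|x^j-x'^j\|^2
$$

for all profiles $x,x'$. Different players may have different sets and norms.

By concavity, $\mathrm{Reg}_T$ bounds the regret measured in utilities.

The set $K$ is *$\mu$-strongly convex* if, for all $x,x'\in K$ and $\theta\in[0,1]$, it contains the ball of radius $\frac\mu2\theta(1-\theta)\|x-x'\|^2$ about $\theta x+(1-\theta)x'$. In §3 and §4 we assume that

$$
K\text{ is $\mu$-strongly convex and }\ \mathbb B(1/\kappa)\subseteq K\subseteq\mathbb B(1), \tag{1}
$$

and we set $\beta=1+2/\mu$. Under (1), $\sigma$ is $1$-Lipschitz and $\|g\|_*/\kappa\le\sigma(g)\le\|g\|_*$.

In their own norms, centered intervals and ellipsoids satisfy (1) with $\mu=\kappa=1$. The $\ell_p$ and Schatten-$p$ balls with $p\in(1,2]$ satisfy it with $\mu=p-1$ and $\kappa=1$ [GH15].

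A suitable origin can always be found with two extra calls (cf. [Pok26, Lemma 2.3]). Scale the norm so that $K$ has diameter one. Then $K$ contains a ball of radius $\mu/8$, so $\|v(g)-v(-g)\|\ge\mu/4$ for any $g\ne0$. The midpoint of $v(g)$ and $v(-g)$ is therefore a valid origin, with $\kappa=128/\mu^3$.

Curvature enters our analysis through the following known fact (see [ALLW18]).

**Lemma 2.** *If $K$ is $\mu$-strongly convex and $g,h\neq0$, then*

$$
\|v(g)-v(h)\|\le\frac{2\|g-h\|_*}{\mu(\|g\|_*+\|h\|_*)} .
$$

## 3 Building Blocks: Two Stable Maps

Each map in this section costs one oracle call. Unlike $v$, both are Lipschitz near the origin.

**The Scaled Leader.** Consider the lifted set

$$
\widehat K=\Big\{\big(zu,\tfrac{1-z^2}{2}\big): z\in[0,1],\ u\in K\Big\}.
$$

We call the second coordinate the *slack*. Since $z+(1-z^2)/2\le1$ and $0\in K$,

$$
(y,s)\in\widehat K\ \text{ and }\ b\in K\quad\Longrightarrow\quad y+sb\in K. \tag{2}
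$$

For $\xi=(g,a)\in\mathbb R^d\times\mathbb R$, write $|\xi|=\|g\|_*+|a|$ and $\langle\xi,(y,s)\rangle=\langle g,y\rangle+as$. Let $\Phi(\xi)$ be the maximum of $\langle\xi,\cdot\rangle$ over $\widehat K$. For a *weight* $a>0$, this maximum is attained at

$$
\mathsf{SL}(g,a)=\big(z\,v(g),\tfrac{1-z^2}{2}\big),\qquad z=\min\{1,\sigma(g)/a\}.
$$

From the definition, $\Phi(g,a)\ge\sigma(g)$ and $\Phi(0,1)=1/2$. Moreover, $\Phi$ is nondecreasing and $\frac12$-Lipschitz in $a$.

**Lemma 3.** *Assume (1). Let $(y,s)=\mathsf{SL}(\xi)$ and $(y',s')=\mathsf{SL}(\xi')$, where $\xi$ and $\xi'$ have weights $a,a'>0$. Then*

$$
\max\{\|y-y'\|,\,|s-s'|\}\le\frac{\beta\,|\xi-\xi'|}{\max\{a,a'\}} .
$$

**The Cournot Reply.** Let $\phi(g)=\sigma(g)^2/2$ and $c(g)=\sigma(g)v(g)$. If the player forecasts $h$ and the gradient turns out to be $g$, then $c(h)$ earns

$$
\langle g,c(h)\rangle=\phi(g)+\phi(h)-D(g,h). \tag{3}
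$$

This identity defines the forecast error $D(g,h)$, which can be computed without knowing the norm.

**Lemma 4.** *Under (1), for all $g,h$,*

$$
\tfrac1{2\beta}\|c(g)-c(h)\|^2\le D(g,h)\le\tfrac\beta2\|g-h\|_*^2 .
$$

## 4 A Best-Response Algorithm for Strongly Convex Sets

We first explain the mechanism in an idealized setting, and then give the algorithm and its guarantees. Let $G_t=\sum_{k\le t}g_k$.

**Warmup: a clairvoyant player.** By Lemma 3, a large weight makes the scaled leader slow. Ordinarily, a weight $W$ also costs $W/2$ in regret.

Suppose, however, that the player knows $g_t$ in advance. It picks $(y_t,s_t)\in\widehat K$ and plays $y_t+s_tc(g_t)$, which is feasible by (2). Its payoff is $\langle g_t,y_t\rangle+s_t\sigma(g_t)^2$, a linear function on $\widehat K$. The leader for these linear functions, with initial weight one, is

$$
(y_t,s_t)=\mathsf{SL}(G_t,W_t),\qquad W_t=1+\sum_{k\le t}\sigma(g_k)^2 .
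$$

The be-the-leader inequality bounds the regret by $1/2$, even though $W_t$ may grow linearly. Meanwhile the leader moves by $O(\sigma(g_t)/W_t)$ per round, and $\sum_t\sigma(g_t)^2/W_t^2\le1$. Its movement is therefore bounded for every gradient sequence.

**Removing clairvoyance.** We forecast $g_t$ by $g_{t-1}$. In a game, the Cournot replies then react to one another and could oscillate. We damp them by a factor $A_t$ that grows with the accumulated forecast error.

> **Algorithm 1.** Scaled leader with Cournot replies.
>
> Set $g_0=G_0=c_0=0$, $q_0=Q_0=0$ and $A_1=1$. For $t=1,2,\dots$:
>
> 1. Set $W_t=A_t+(Q_{t-1}+q_{t-1})/A_t$.
> 2. Set $(y_t,s_t)=\mathsf{SL}(G_{t-1}+g_{t-1},W_t)$. *(First call.)*
> 3. Play $x_t=y_t+s_t\,c_{t-1}/A_t$ and observe $g_t$.
> 4. Set $c_t=c(g_t)$ and $q_t=\phi(g_t)$. *(Second call.)*
> 5. Set $D_t=q_t+q_{t-1}-\langle g_t,c_{t-1}\rangle$ and $A_{t+1}=\sqrt{A_t^2+D_t}$.
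> 6. Set $G_t=G_{t-1}+g_t$ and $Q_t=Q_{t-1}+q_t$.

Each play is a convex combination of three points: the origin, the response of optimistic fictitious play, and the best response to the previous round.

**Theorem 5.** *Assume (1) and let $C=19\beta\kappa$. For every sequence with $\|g_t\|_*\le1$, Algorithm 1 plays in $K$, and for every $T\geq 1$,*

$$
\mathrm{Reg}_T\le\tfrac12+C\sqrt{V_T},\qquad P_T\le C^2\big(1+\ln(1+\beta V_T)\big).
$$

*Proof Sketch.* We follow the warmup with the potential $\Phi$. By Lemmas 3 and 4, a wrong forecast costs a multiple of $\|g_t-g_{t-1}\|_*^2$ divided by the current weight or damping factor. These costs sum to $O(\sqrt{V_T})$. The squared step of the Cournot term is $O(D_t/A_{t+1}^2)$, which sums to $O(\ln A_{T+1})$. The leader also contributes $\sum_t q_t/W_{t+1}^2$. This sum grows logarithmically until $Q_t$ reaches $A_{T+1}^2$, and converges afterwards. The full proof is in Appendix A.2.

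In a smooth game, variation is at most linear in the players' movement. By Theorem 5, movement is at most logarithmic in variation. Both must therefore stay bounded, which gives our main result.

**Theorem 6.** *Consider an $L$-smooth $n$-player game. Suppose that the players in a set $I$ have strategy sets satisfying (1) and run Algorithm 1. Let $\Gamma_T$ be the sum of the movements of the remaining players, and let $M=1+nL^2C^2$. Then, for every player in $I$ and every $T\geq 1$,*

$$
\mathrm{Reg}_T\le\tfrac12+C\sqrt{1+2M\ln(2\beta M)+2L^2\Gamma_T}.
$$

*In self-play $\Gamma_T=0$, so the bound depends on neither $T$ nor the dimensions.*

**Parameters and Oracle Complexity.** Algorithm 1 uses only the origin and the normalization of the gradients. It needs no tuning and stores $O(1)$ vectors. For fixed $\mu$, $\kappa$ and $L$, its self-play regret is $O(\sqrt{n\ln(n+1)})$. An $\varepsilon$-CCE thus takes $O(\sqrt{n\ln(n+1)}/\varepsilon)$ calls per player. Since $V_T\le4T$, the same algorithm has $O(\sqrt T)$ regret against any opponents.

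## 5 General Convex Sets

In this section all norms are Euclidean, and we assume only that $0\in K\subseteq\mathbb B(1)$. Each player may make $m$ calls per round.

We run Algorithm 1 on the unit ball, which is curved and needs no oracle. Its outputs are then moved into $K$ with the Frank–Wolfe method, as in conditional gradient sliding [LZ16].

**Lemma 7** ([Jag13, Theorem 2], applied to $\frac12\|x-p\|^2$)**.** *Given $p\in\mathbb B(2)$ and $N\ge1$, one can use at most $N$ calls to find $x\in K$ with $\max_{u\in K}\langle p-x,u-x\rangle\le27/N$.*

(For $N\le2$, the point $x=0$ suffices.) The feedback given to the ball is the residual of Tseng's forward-backward-forward method [Tse00].

> **Algorithm 2.** Reduction to the ball.
>
> Set $B=\lceil\sqrt{T/m}\rceil$, $\eta=1/(2+2L\sqrt n)$ and $g_0=w_1=x_1=0$. Split time into blocks of $B$ rounds. In block $k=1,2,\dots$:
>
> 1. Play $x_k$ in every round. Let $g_k$ be the gradient of the block's first round.
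> 2. Set $\tilde g_k=x_k-w_k+\eta(g_k-g_{k-1})$. Give $\tilde g_k/3$ to Algorithm 1 on $\mathbb B(1)$, and let $w_{k+1}$ be its next output.
> 3. Compute $x_{k+1}$ by Lemma 7 with $p=w_{k+1}+\eta g_k$ and $N=mB$, making $m$ calls at the end of each round.

**Theorem 8.** *Let $1\le m\le T$. If all players of an $L$-smooth game run Algorithm 2, then each has*

$$
\mathrm{Reg}_T=O\big((1+L\sqrt n)\sqrt{T/m}\big),
$$

*where the implied constant is absolute.*

For the lower bound, fix a unit vector $e_0$ and let $u_*=e_0/2$. Consider the zero-sum game in which player 1 picks $x\in K$, player 2 picks $y\in\mathbb B(1)$, and player 1 pays $\frac12\langle y,x-u_*\rangle$. This game is $\frac12$-smooth. The players may know the payoff function and communicate, but they learn about $K$ only through its oracle.

**Theorem 9.** *Let $N,T\ge1$, $d=2N+1$, $\mu=N^{-3/2}/64$ and $\kappa=8$. Consider deterministic rules for this game that, on every $K\subset\mathbb R^d$ satisfying (1), play feasibly and make at most $N$ calls to the oracle of $K$ in $T$ rounds. Then, for some such $K$, one of the players has*

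$$
\mathrm{Reg}_T\ge\frac{T}{36\sqrt N}.
$$

**Consequences.** Taking $N=mT$ shows that Theorem 8 has the optimal dependence on $T$ and $m$. Without a lower bound on curvature, constant regret therefore takes $\Omega(T)$ calls per round.

Taking $N=2T$ gives regret at least $\mu^{-1/3}/288$. A polynomial dependence on $1/\mu$ in Theorem 6 is thus unavoidable.

The construction is a curved version of the simplex instances of [Jag13, Lan13], with a smoothing in the spirit of [GN15]. Related curved instances for offline optimization appear in [GL26, Pok26].

## 6 Discussion

With a bounded number of best responses per round, the dimension-free regret of deterministic self-play is constant on strongly convex sets and of order $\sqrt T$ on general convex sets.

Several questions remain. Our upper bound scales as $\widetilde O(\mu^{-2})$ for fixed $\kappa$, while the lower bound is $\Omega(\mu^{-1/3})$. We have not determined the rates on uniformly convex sets, or whether $o(T)$ calls in total suffice on strongly convex ones. Theorem 9 covers deterministic rules in a dimension that grows with the number of calls. Finally, unlike Algorithm 1, Algorithm 2 needs to know $T$, $L$ and $n$, and we have analyzed it only in self-play.

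## Appendix A: Proofs

### A.1 Proofs of Lemmas 2, 3 and 4

**Proof of Lemma 2.** Fix $u\in K$ and a unit vector $e$ with $\langle g,e\rangle=\|g\|_*$. The point

$$
\theta u+(1-\theta)v(g)+\tfrac\mu2\theta(1-\theta)\|u-v(g)\|^2e
$$

lies in $K$, so its inner product with $g$ is at most $\langle g,v(g)\rangle$. Dividing by $\theta$ and letting $\theta\to0$ gives

$$
\langle g,v(g)-u\rangle\ge\tfrac\mu2\|g\|_*\|u-v(g)\|^2 .
$$

Take $u=v(h)$, and add the same inequality with $g$ and $h$ exchanged:

$$
\tfrac\mu2(\|g\|_*+\|h\|_*)\|v(g)-v(h)\|^2\le\langle g-h,v(g)-v(h)\rangle\le\|g-h\|_*\|v(g)-v(h)\|. \qquad\square
$$

**Proof of Lemma 3.** Let $\xi=(g,a)$ and $\xi'=(g',a')$ have scales $z$ and $z'$. By symmetry, assume $a\le a'$.

The number $z''=\min\{1,\sigma(g)/a'\}$ satisfies $za/a'\le z''\le z$ and $|z''-z'|\le\|g-g'\|_*/a'$. Hence

$$
|s-s'|\le|z-z'|\le|\xi-\xi'|/a' .
$$

If $g=0$ or $g'=0$, then one scale is zero and $\|y-y'\|\le|z-z'|$. Otherwise, Lemma 2 and $z'\le\|g'\|_*/a'$ give

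$$
\|y-y'\|\le|z-z'|+z'\|v(g)-v(g')\|\le\frac{|\xi-\xi'|}{a'}+\frac{2\|g-g'\|_*}{\mu a'}\le\frac{\beta|\xi-\xi'|}{a'}. \qquad\square
$$

**Proof of Lemma 4.** The function $\phi$ is convex, and $c(g)$ is a subgradient at $g$. For $a>\sigma(g)$, the first component of $\mathsf{SL}(g,a)$ is $c(g)/a$. Lemma 3 with a common large weight shows that $c$ is $\beta$-Lipschitz. Thus $\phi$ is differentiable with gradient $c$.

Let $\psi=\phi-\langle\cdot,c(h)\rangle$. This function is minimized at $h$, and $D(g,h)=\psi(g)-\psi(h)$. Its gradient is $\beta$-Lipschitz, so for all $p,p'$,

$$
\psi(p')\le\psi(p)+\langle p'-p,c(p)-c(h)\rangle+\tfrac\beta2\|p'-p\|_*^2 .
$$

Taking $(p,p')=(h,g)$ gives the upper bound. Taking $p=g$ and minimizing both sides over $p'$ gives $\psi(h)\le\psi(g)-\|c(g)-c(h)\|^2/(2\beta)$, which is the lower bound. $\square$

### A.2 Proof of Theorem 5

Let $\delta_t=\|g_t-g_{t-1}\|_*$ and $b_t=c_{t-1}/A_t$. By Lemma 4, $0\le D_t\le\beta\delta_t^2/2$. Therefore $(A_t)$ is nondecreasing, and

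$$
A_{T+1}^2\le1+\beta V_T/2 . \tag{4}
$$

Since $\sigma(g_{t-1})\le1\le A_t$, we have $b_t\in K$. Then $x_t\in K$ by (2).

**Regret.** Define

$$
\xi_t^-=\Big(G_{t-1},\,A_t+\frac{Q_{t-1}}{A_t}\Big),\qquad
\xi_t=(G_{t-1}+g_{t-1},\,W_t),\qquad
\xi_t^+=\Big(G_t,\,A_t+\frac{Q_t}{A_t}\Big).
$$

Let $\ell_t=\mathsf{SL}(\xi_t)=(y_t,s_t)$ and $\ell_t^+=\mathsf{SL}(\xi_t^+)$. Using first $\langle\xi_t,\ell_t^+\rangle\le\langle\xi_t,\ell_t\rangle$ and then $\langle\xi_t^-,\ell_t\rangle\le\Phi(\xi_t^-)$, we get

$$
\begin{aligned}
\Phi(\xi_t^+)&\le\langle\xi_t^+,\ell_t\rangle+\langle\xi_t^+-\xi_t,\ell_t^+-\ell_t\rangle\\
&\le\Phi(\xi_t^-)+\langle\xi_t^+-\xi_t^-,\ell_t\rangle+\langle\xi_t^+-\xi_t,\ell_t^+-\ell_t\rangle .
\end{aligned}\tag{5}
$$

We bound the last two terms in turn. By (3), $q_{t-1}\ge0$ and $0\le s_t\le\frac12$,

$$
\langle\xi_t^+-\xi_t^-,\ell_t\rangle=\langle g_t,y_t\rangle+\frac{s_tq_t}{A_t}\le\langle g_t,x_t\rangle+\frac{D_t}{2A_t}.
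$$

The definition of $D_t$ gives $D_t\le2$, so $A_{t+1}\le\sqrt3A_t$. Hence

$$
\frac{D_t}{A_t}=\frac{A_{t+1}^2-A_t^2}{A_t}\le3(A_{t+1}-A_t).
$$

For the last term of (5), note that $|q_t-q_{t-1}|\le\delta_t$, so $|\xi_t^+-\xi_t|\le2\delta_t$. The weight of $\xi_t^+$ satisfies

$$
\Big(A_t+\frac{Q_t}{A_t}\Big)^2\ge2Q_t\ge\frac1{\kappa^2}\sum_{k\le t}\|g_k\|_*^2\ge\frac{V_t}{4\kappa^2}.
$$

By Lemma 3, the last term is thus at most $8\beta\kappa\,\delta_t^2/\sqrt{V_t}$, read as zero when $V_t=0$.

Finally, $\xi_{t+1}^-$ has the same first component as $\xi_t^+$, and its weight is larger by at most $A_{t+1}-A_t$. So $\Phi(\xi_{t+1}^-)\le\Phi(\xi_t^+)+\frac12(A_{t+1}-A_t)$. Combining these bounds,

$$
\Phi(\xi_{t+1}^-)-\Phi(\xi_t^-)\le\langle g_t,x_t\rangle+2(A_{t+1}-A_t)+8\beta\kappa\,\frac{\delta_t^2}{\sqrt{V_t}} .
$$

Now sum over $t$. We have $\Phi(\xi_1^-)=\frac12$, $\Phi(\xi_{T+1}^-)\ge\sigma(G_T)$ and $\sum_t\delta_t^2/\sqrt{V_t}\le2\sqrt{V_T}$. Together with (4), this gives

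$$
\mathrm{Reg}_T\le\tfrac12+\sqrt{2\beta V_T}+16\beta\kappa\sqrt{V_T}\le\tfrac12+C\sqrt{V_T}.
$$

**Movement.** Let $d_t=\sqrt{D_t}/A_{t+1}$ and $h_t=\|g_t\|_*/W_{t+1}$, so that $h_0=0$. Note that $(A_{t+1}-A_t)/A_{t+1}\le d_t$.

The first component of $\xi_{t+1}-\xi_t$ is $2g_t-g_{t-1}$. The second is

$$
W_{t+1}-W_t=(A_{t+1}-A_t)+\frac{2q_t-q_{t-1}}{A_{t+1}}-\frac{Q_{t-1}+q_{t-1}}{A_t}\cdot\frac{A_{t+1}-A_t}{A_{t+1}} .
$$

In absolute value, these three terms are at most $d_tW_{t+1}$, $\|g_t\|_*+\frac12\|g_{t-1}\|_*$ and $d_tW_t$, respectively. For the middle term we used $q_k\le\|g_k\|_*/2$. Hence

$$
\frac{|\xi_{t+1}-\xi_t|}{\max\{W_t,W_{t+1}\}}\le2d_t+3h_t+\tfrac32h_{t-1}. \tag{6}
$$

By Lemma 4,

$$
\|b_{t+1}-b_t\|\le\frac{\|c_t-c_{t-1}\|}{A_{t+1}}+\Big(\frac1{A_t}-\frac1{A_{t+1}}\Big)\le(\sqrt{2\beta}+1)\,d_t . \tag{7}
$$

Lemma 3, (6) and (7) now give

$$
\begin{aligned}
\|x_{t+1}-x_t\|&\le\|y_{t+1}-y_t\|+|s_{t+1}-s_t|+\tfrac12\|b_{t+1}-b_t\|\\
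&\le6\beta d_t+6\beta h_t+3\beta h_{t-1}.
\end{aligned}\tag{8}
$$

It remains to sum the squares. Write $A=A_{T+1}$. First,

$$
\sum_{t\le T}d_t^2=\sum_{t\le T}\frac{A_{t+1}^2-A_t^2}{A_{t+1}^2}\le\ln A^2 .
$$

Second, $\|g_t\|_*^2\le2\kappa^2q_t$, and for $t\le T$,

$$
W_{t+1}^2\ge(A_{t+1}^2+Q_t)\Big(1+\frac{Q_t}{A_{t+1}^2}\Big)\ge(1+Q_t)\Big(1+\frac{Q_t}{A^2}\Big).
$$

Since $q_t=Q_t-Q_{t-1}$, comparison with an integral yields

$$
\begin{aligned}
\frac{1}{2\kappa^2}\sum_{t\le T}h_t^2&\le\int_0^\infty\frac{dQ}{(1+Q)(1+Q/A^2)}\\
&\le\int_0^{A^2-1}\frac{dQ}{1+Q}+\int_{A^2-1}^\infty\frac{A^2\,dQ}{(1+Q)^2}=\ln A^2+1 .
\end{aligned}
$$

Minkowski's inequality applied to (8) gives

$$
\sqrt{P_T}\le(6+9\sqrt2\,\kappa)\,\beta\sqrt{1+\ln A^2}\le C\sqrt{1+\ln A^2}.
$$

The movement bound follows from (4). $\square$

### A.3 Proof of Theorem 6

Let $V$ be the largest value of $V_T$ among the players in $I$. The first round contributes at most one to it. For the later rounds, Definition 1 and Theorem 5 give

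$$
V\le1+L^2\Gamma_T+nL^2C^2\big(1+\ln(1+\beta V)\big)\le L^2\Gamma_T+M\big(1+\ln(1+\beta V)\big).
$$

Apply the inequality $1+\ln x\le x/a+\ln a$ with $x=1+\beta V$ and $a=2\beta M$. This yields

$$
V\le L^2\Gamma_T+\tfrac12+\tfrac V2+M\ln(2\beta M).
$$

Hence $V\le1+2M\ln(2\beta M)+2L^2\Gamma_T$. Substituting this into the regret bound of Theorem 5 finishes the proof. $\square$

### A.4 Proof of Theorem 8

Extend the last block to full length, which changes each regret by at most $2B$. There are $J=\lceil T/B\rceil$ blocks, and each player's gradient is constant within a block. Let $\epsilon=27/(mB)$, so that $J\epsilon\le54$.

Since $\eta\le\frac12$, we have $\|\tilde g_k\|\le3$. Theorem 5 therefore applies to $(w_k)$, with $\beta=3$, $\kappa=1$ and $C=57$.

Let $p_k=w_k+\eta g_{k-1}$. By Lemma 7, and trivially for $k=1$,

$$
\langle p_k-x_k,u-x_k\rangle\le\epsilon\qquad\text{for all }u\in K. \tag{9}
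$$

Let $\Pi$ be the Euclidean projection onto $K$. Take $u=\Pi p_k$ in (9) and add $\langle p_k-\Pi p_k,x_k-\Pi p_k\rangle\le0$. This gives $\|x_k-\Pi p_k\|^2\le\epsilon$.

**All movements are bounded.** For a sequence $(f_k)$ with $f_0=0$, let $[f]$ denote the maximum over players of $\big(\sum_{k\le J}\|f_k-f_{k-1}\|^2\big)^{1/2}$. Then

$$
[x]\le[w]+\eta[g]+2\sqrt{J\epsilon},\qquad [g]\le1+L\sqrt n\,[x],\qquad [\tilde g]\le[x]+[w]+2\eta[g].
$$

The first inequality holds because $\Pi$ is nonexpansive, the second by Definition 1, and the third by the definition of $\tilde g_k$.

The choice of $\eta$ gives $\eta[g]\le(1+[x])/2$. It follows that $[x]\le2[w]+31$ and $[\tilde g]\le5[w]+63$. By Theorem 5,

$$
[w]^2\le57^2\Big(1+\ln\big(1+(5[w]+63)^2/3\big)\Big).
$$

Thus $[w]$ is at most an absolute constant. The same then holds for $[x]$, $[\tilde g]$ and $\eta[g]$.

**Regret.** By definition,

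$$
\eta g_k=\tilde g_k+(p_k-x_k),\qquad w_k-x_k=\eta(g_k-g_{k-1})-\tilde g_k .
$$

With (9), these identities give, for every $u\in K$,

$$
\begin{aligned}
\eta\langle g_k,u-x_k\rangle&\le\langle\tilde g_k,u-w_k\rangle+\langle\tilde g_k,\eta(g_k-g_{k-1})-\tilde g_k\rangle+\epsilon\\
&\le\langle\tilde g_k,u-w_k\rangle+\tfrac{\eta^2}4\|g_k-g_{k-1}\|^2+\epsilon .
\end{aligned}
$$

Since $u\in\mathbb B(1)$, we may sum over $k$ and apply Theorem 5:

$$
\eta\sum_{k\le J}\langle g_k,u-x_k\rangle\le\tfrac32+57[\tilde g]+\tfrac14(\eta[g])^2+54=O(1).
$$

Each block has $B$ rounds, so $\mathrm{Reg}_T=O(B/\eta)$. Since $B\le2\sqrt{T/m}$, this is the claimed bound. $\square$

### A.5 Proof of Theorem 9

We build two nested sets that the rules cannot tell apart. Only the larger one contains $u_*$.

**The sets.** Let $\delta=N^{-3/2}/16$. Let $e_0,e_1,\dots,e_N$ be orthonormal, with $e_1,\dots,e_N$ to be chosen below. Define centers and radii by

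$$
p_0=0,\qquad p_j=\tfrac12(e_0+e_j)\quad(1\le j\le N),\qquad p_{N+1}=u_*,
$$

$$
r_0=\tfrac18,\qquad r_j=(N+1-j)\delta\quad(1\le j\le N+1).
$$

For a probability vector $\lambda$ on $\{0,\dots,N+1\}$, put

$$
p(\lambda)=\sum_j\lambda_jp_j,\qquad \rho(\lambda)=\sum_j\lambda_jr_j+\tfrac\delta2(1-\|\lambda\|^2).
$$

Let $K^+$ be the union of the balls $p(\lambda)+\mathbb B(\rho(\lambda))$ over all $\lambda$. Let $K^-$ be the same union over those $\lambda$ with $\lambda_{N+1}=0$.

Both sets are compact and contain $\mathbb B(1/8)$. Both lie in $\mathbb B(1)$, because $\|p(\lambda)\|\le1/\sqrt2$ and $0\le\rho\le1/4$. Also $u_*\in K^+$.

The maps $p$ and $\rho$ are $\frac12$-Lipschitz. Indeed, $p(\lambda)=\frac12(1-\lambda_0)e_0+\frac12\sum_{j=1}^N\lambda_je_j$, and $\|\nabla\rho\|\le\sqrt{1/64+N^3\delta^2}+\delta<\frac12$.

**Strong convexity.** Take distinct points $x=p(\lambda)+\zeta$ and $x'=p(\lambda')+\zeta'$ in either set, with $\|\zeta\|\le\rho(\lambda)$ and $\|\zeta'\|\le\rho(\lambda')$. Let $\Delta=\|x-x'\|$ and $\theta\in(0,1)$. A bar denotes the convex combination with weights $\theta$ and $1-\theta$. Then $\bar x=p(\bar\lambda)+\bar\zeta$ and $\|\bar\zeta\|\le\bar\rho$. The set contains the ball about $\bar x$ of radius

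$$
\rho(\bar\lambda)-\|\bar\zeta\|=\tfrac\delta2\theta(1-\theta)\|\lambda-\lambda'\|^2+\big(\bar\rho-\|\bar\zeta\|\big).
$$

If $\|\lambda-\lambda'\|\ge\Delta/2$, the first term is at least $\frac\delta8\theta(1-\theta)\Delta^2$.

Otherwise, the Lipschitz bounds give $\|\zeta-\zeta'\|\ge3\Delta/4$ and $|\rho(\lambda)-\rho(\lambda')|\le\Delta/4$. Hence

$$
\bar\rho^2-\|\bar\zeta\|^2\ge\theta(1-\theta)\big(\|\zeta-\zeta'\|^2-|\rho(\lambda)-\rho(\lambda')|^2\big)\ge\tfrac12\theta(1-\theta)\Delta^2 .
$$

As $\bar\rho+\|\bar\zeta\|\le1$, the second term is then at least $\frac12\theta(1-\theta)\Delta^2$.

In both cases the radius is at least $\frac\mu2\theta(1-\theta)\Delta^2$, with $\mu=\delta/4$. So $K^-$ and $K^+$ satisfy (1).

**The oracle cannot distinguish the sets.** On a query $w\ne0$, the oracle returns $p(\lambda)+\rho(\lambda)w/\|w\|$. Here $\lambda$ is the unique maximizer of the strictly concave function $\langle w,p(\lambda)\rangle+\|w\|\rho(\lambda)$.

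Suppose that $w$ is orthogonal to $e_k,\dots,e_N$ for some $1\le k\le N$. Then $\langle w,p_j\rangle$ is the same for all $j\ge k$. If $\lambda_j>0$ for some $j>k$, moving mass from $j$ to $k$ increases the objective at rate

$$
\|w\|\,\delta\,(j-k+\lambda_j-\lambda_k)>0 .
$$

The maximizer is therefore supported on $\{0,\dots,k\}$. The answer depends only on $w$ and $e_0,\dots,e_k$, and it is the same for $K^-$ and $K^+$.

Now simulate the rules. At the $k$th call, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to the first $k$ queries. This is possible because $2k<d$. Answer as above, and answer a zero query by $0$. At the end, choose any remaining $e_j$ orthogonal to all queries and to the earlier vectors.

The resulting run is the true run on both $K^-$ and $K^+$. Feasibility on $K^-$ forces every play $x_t$ of player 1 to lie in $K^-$.

**Regret on $K^+$.** Let $\nu=-e_0+N^{-1/2}\sum_{j=1}^Ne_j$, so that $\|\nu\|\le3/2$. Any $x=p(\lambda)+\zeta\in K^-$ has $\|\zeta\|\le\lambda_0/8+3/(32\sqrt N)$. Therefore

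$$
\langle\nu,x-u_*\rangle\ge\frac{\lambda_0}2+\frac{1-\lambda_0}{2\sqrt N}-\frac{3\lambda_0}{16}-\frac9{64\sqrt N}\ge\frac{11}{64\sqrt N}.
$$

Hence $\|x-u_*\|\ge1/(9\sqrt N)$ for every $x\in K^-$. By convexity, this applies to the average play $\frac1T\sum_tx_t$.

On $K^+$, player 1 may be compared with $u_*$, so its regret is at least $\frac12\sum_t\langle y_t,x_t-u_*\rangle$. The regret of player 2 equals

$$
\tfrac12\Big\|\sum_t(x_t-u_*)\Big\|-\tfrac12\sum_t\langle y_t,x_t-u_*\rangle .
$$

The two regrets sum to at least $T/(18\sqrt N)$, so one of them is at least $T/(36\sqrt N)$. $\square$
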